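# Improving the Exponent of the One-Point Certificate for Transport MCMC Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu (2026a) certifies the spectral gap of a flow-based independence sampler, restricted to a credible set, by covering that set and bounding the gradient of the log-density ratio. These certificates decay quickly with the dimension $d$. We determine how far a polynomial-time method can improve them in the worst case, even if it reads every weight. The target is the banana, whose credible set is a ball of radius $R\asymp\sqrt d$ in its Gaussian chart. The proposals are six-layer spectrally normalized tanh RealNVP flows, of width growing with $d$, that have a known gradient bound $M$ and give the credible set mass at least $1/4$. We show that *(i)* one evaluation at the mode certifies the gap to within a factor $8e^{MR}$; and *(ii)* for all fixed $M>0$ and $\eta\in(0,1)$, it is NP-hard to distinguish a gap of at least $1-\eta$ from a gap of at most $e^{-(1-\eta)MR}$. The exponent $MR$ is therefore optimal, including its constant, unless P = NP. With superpolynomial time the weights do help. For flows with polynomially bounded size and parameters and with activations of bounded geometric mean, we obtain a constant-factor certificate in time $(\log d)^{O(d)}$. Every method that uses only finite-precision evaluations needs $d^{\Omega(d)}$ of them.

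## 1 Introduction

A normalizing flow $q$ that approximates a target $\pi$ can serve as the proposal of an independence Metropolis–Hastings sampler. The spectral gap $\gamma$ of this sampler is determined by the log-density ratio $h=\log(\pi/q)$. Hu (2026a) turns this into a numerical certificate. The flow is spectrally normalized, $h$ is evaluated on an $\varepsilon^*$-net of a credible set, and a gradient bound $M$ adds a correction $2M\varepsilon^*$ to the observed oscillation.

By a volume comparison, a net of polynomial size in a $d$-dimensional ball of radius $R$ has $\varepsilon^*\ge(1-o(1))R$. The certificate is then no better than $e^{-(2-o(1))MR}$, however good the flow. Hu (2026b, Proposition 2) proves a covering lower bound for algorithms that evaluate an arbitrary Lipschitz function. That bound does not settle the matter for flows, whose log-ratios are analytic and whose weights are known. Hu (2026a) accordingly proposes dimension-free covering, interval bound propagation and semidefinite relaxation as ways forward. We find the worst-case limit of all such methods.

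**Contribution 1: The optimal polynomial-time exponent.** Evaluating $h$ at the mode alone reduces the exponent from $2MR$ to $MR$ (Proposition 3). Any further constant-factor reduction is NP-hard (Theorem 4). The theorem uses the banana target, depth, scale clip and spectral normalization of Hu (2026a), with a width that grows with $d$. The gradient bound is supplied to the certifier for free.

**Contribution 2: Hardness for a single layer.** For the Gaussian target, one coupling layer without shifts already makes every exponent $(1/3-\eta)MR$ NP-hard to achieve (Proposition 10).

**Contribution 3: Beyond the covering barrier.** For fixed-depth flows with polynomially bounded size and parameters and with activations of bounded geometric mean, the extrema of $h$ can be computed in time $(\log d)^{O(d)}$ (Theorem 12). Finite-precision evaluations of $h$ cannot match this (Theorem 13). The separation needs no complexity assumption.

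**Table 1.** Worst-case loss $\gamma/\gamma^*$ of a certificate $\gamma^*$, for fixed $M$ and the class $\mathcal F_M$ of Section 2.3.

| Access | Budget | Loss | Condition |
|---|---|---|---|
| $h$ at the mode | one evaluation | at most $8e^{MR}$ | none |
| all weights | polynomial time | at least $e^{(1-\eta)MR}$ for each $\eta>0$ | P ≠ NP |
| $h,\nabla h,\nabla^2h$ | $d^{d/100}$ evaluations | at least $\exp(d^{1/8}/3)$ | precision $\exp(-d^{1/8})$, Gaussian target |
| all weights | time $(\log d)^{O(d)}$ | $O(1)$ | polynomial size and parameters, Assumption 11 with $\Gamma=O(1)$ |

**Outline.** Section 2 fixes the setting and Section 3 states the main theorem. Section 4 constructs a hard function, and Section 5 realises it as the log-ratio of a flow. Section 6 treats superpolynomial budgets. Section 7 discusses limitations.

## 2 Background

### 2.1 Target and credible set

Fix a rational $\kappa\ge0$. The chart $\Psi$ replaces $x_2$ by $x_2-\kappa(x_1^2-1)$ and leaves the other coordinates unchanged. The banana target is
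$$\pi(x)=(2\pi)^{-d/2}e^{-U(x)},\qquad U(x)=\tfrac12\|\Psi(x)\|^2 .$$
Hu (2026a) takes $\kappa=0.1$, and $\kappa=0$ gives the standard Gaussian.

The credible set is $\mathcal K=\{x:\|\Psi(x)\|\le R\}$. Here $R=R(d)\in[\sqrt d,3\sqrt d]$ is rational and computable in time polynomial in $d$. This includes rational approximations of the 99% highest-density radius, and it ensures $\pi(\mathcal K)\ge1/2$. As in Hu's charted certificate, **derivatives of $h$ are taken in the coordinates $\Psi(x)$**. The mode is $x_\circ=\Psi^{-1}(0)$.

### 2.2 Spectrally normalized RealNVP

A *network* is a map
$$v\mapsto W_3\tanh\bigl(W_2\tanh(W_1v+b_1)+b_2\bigr)+b_3$$
with rational parameters. It is *normalized* if each $W_i$ has operator norm at most $1$. Biases are unconstrained.

A coupling layer is
$$(x_A,x_B)\mapsto\bigl(x_A,\;x_B\odot e^{s(x_A)}+t(x_A)\bigr),\qquad s=c\tanh\hat s,\quad c=\tfrac12,$$
where $\hat s$ and $t$ are normalized networks. Layers $1,3,5,\dots$ update the even coordinates, and the other layers update the odd ones. An *SN flow* $T$ is a composition of such layers. Its density is $q(x)=\mathcal N(T(x);0,I)\det J_T(x)$, so
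$$h(x)=\tfrac12\|T(x)\|^2-U(x)-\log\det J_T(x).\tag{1}$$

The networks we construct leave some inputs and outputs unused, so their norms can be made exactly $1$ without changing the function. Add a neuron that reads an unused input with weight $1$ and feeds nothing. Then add a chain of identically zero neurons, joined by unit weights, that ends in an unused output.

### 2.3 Spectral gap and certifiers

Following Hu (2026a), let $\gamma$ be the spectral gap of the independence sampler with target $\pi_{\mathcal K}=\pi(\cdot\mid\mathcal K)$ and proposal $q_{\mathcal K}=q(\cdot\mid\mathcal K)$. The next formula is classical (Liu, 1996; Mengersen and Tweedie, 1996).

**Lemma 1 (Exact gap).** $\displaystyle\gamma=\frac{\pi(\mathcal K)}{q(\mathcal K)}\exp\bigl(-\max_{\mathcal K}h\bigr)$.

*Proof.* Let $w=\pi_{\mathcal K}/q_{\mathcal K}$ and $w^*=\max w$. The kernel dominates $\pi_{\mathcal K}/w^*$, so $\gamma\ge1/w^*$. The chain leaves a state $x$ with probability at most $1/w(x)$. Testing with indicators of shrinking neighbourhoods of a maximiser therefore gives $\gamma\le1/w^*$. ∎

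**Remark 2 (Oscillation bound).** Lemma 1 implies $\gamma\ge e^{-\mathrm{osc}_{\mathcal K}(h)}$, and a narrow spike in $h$ shows that this is sharp. The larger bound $2/(1+e^{\mathrm{osc}_{\mathcal K}(h)})$ stated in Hu (2026a) thus fails in general, by a factor of less than $2$. We use only Lemma 1.

For a fixed rational $M>0$, let $\mathcal F_M$ be the class of six-layer SN flows satisfying
$$\sup_{\mathcal K}\|\nabla h\|\le M,\qquad q(\mathcal K)\ge\tfrac14 .$$
A *certifier* is an algorithm that returns a number $\gamma^*\le\gamma$ for every flow in $\mathcal F_M$. A randomised certifier must do so with probability at least $0.95$.

## 3 The One-Point Certificate and Its Optimality

**Proposition 3 (One-point certificate).** On $\mathcal F_M$, the number $\gamma^*_\circ=\frac12e^{-h(x_\circ)-MR}$ satisfies $\gamma^*_\circ\le\gamma\le8e^{MR}\gamma^*_\circ$.

*Proof.* In the chart, $\mathcal K$ is a ball of radius $R$ about the mode. Hence $h(x_\circ)\le\max_{\mathcal K}h\le h(x_\circ)+MR$. Apply Lemma 1 with $1/2\le\pi(\mathcal K)/q(\mathcal K)\le4$. ∎

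**Theorem 4 (Optimality of the exponent).** Fix $\kappa$, $M$ and $\eta\in(0,1)$. Given $d$ and the weights of a flow in $\mathcal F_M$, it is NP-hard to distinguish
$$\text{(a)}\ \ \gamma\le e^{-(1-\eta)MR}\qquad\text{from}\qquad\text{(b)}\ \ \gamma\ge1-\eta .$$
Satisfiable formulas are mapped to case (a). In both cases the flows produced have hidden width at most $d$ and parameters bounded by $d^{O(1)}$. They also satisfy $\sup_{\mathcal K}\|\nabla^2h\|\le d^{-1/4}$ and $\|q_{\mathcal K}-\pi_{\mathcal K}\|_{\rm TV}=o(1)$.

**Corollary 5 (Limit of efficient certification).** Unless P = NP, every deterministic polynomial-time certifier returns $\gamma^*\le e^{-(1-\eta)MR}$ on infinitely many flows in $\mathcal F_M$ with $\gamma\ge1-\eta$. Unless NP ⊆ BPP, every randomised polynomial-time certifier does so with probability at least $1/2$ on infinitely many such flows.

*Proof.* Suppose not, and apply Theorem 4 with $\eta/2$. Comparing $\gamma^*$ with a rational number between $e^{-(1-\eta/2)MR}$ and $e^{-(1-\eta)MR}$ then separates the two cases, apart from finitely many inputs. For a randomised certifier, this threshold is exceeded with probability at most $0.05$ in case (a) and more than $1/2$ in case (b). ∎

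**Remark 6 (Related work on hardness of certification).** Bhatnagar et al. (2011) prove that diagnosing convergence is hard for general Markov chains described by circuits. Matsui Smola (2026) and Kurennoy et al. (2026) give impossibility results for finite lists of diagnostics and for certifiers that see only sampled weights. For ReLU networks, Lipschitz constants and maxima are hard to compute or approximate (Virmaux and Scaman, 2018; Jordan and Dimakis, 2020; Froese et al., 2026). Theorem 4 needs two further things. The hard function must use almost all of its Lipschitz budget along a whole radius. It must also be the log-ratio of a normalised density generated by six constrained layers. Sections 4 and 5 meet these requirements in turn.

## 4 A Hard Log-Density Ratio

### 4.1 Setup and notation

A *label cover* instance is a biregular bipartite graph with sides $I,J$, together with a map $\rho_{ij}:\Sigma\to\Sigma'$ on each edge. Its value, $\mathrm{val}$, is the largest fraction of edges with $\rho_{ij}(\ell_i)=k_j$ over all labellings $\ell\in\Sigma^I$ and $k\in(\Sigma')^J$. We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998; see Feige, 1998, for the regular form).

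> For every $\epsilon>0$ there are finite alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le\epsilon^2$.

Taking disjoint copies, we may assume that $|J|=m^2$ for a large integer $m$. Put $n=|J||\Sigma'|$ and index the coordinates of $u\in\mathbb R^n$ by $J\times\Sigma'$.

Call a function of $u$ *simple* if it is a polynomial of bounded degree in the $2n$ features $u_\alpha$ and $\tanh(\epsilon m u_\alpha)$, with rational coefficients bounded by $n^{O(1)}$. Simple functions are closed under sums and products. They are also closed under the radial derivative
$$\mathcal Df(u)=\langle u,\nabla f(u)\rangle=\tfrac{d}{dt}f(e^tu)\big|_{t=0},$$
because $\tanh'=1-\tanh^2$. On $\|u\|\le2$, their derivatives of any fixed order are bounded by $n^{O(1)}$.

### 4.2 The hard function

**Lemma 7 (Hard function).** For each rational $\eta\in(0,1)$ there is a rational $\epsilon>0$ with the following property. From a label cover instance over the corresponding alphabets, one can compute in polynomial time a simple function $\psi$ such that $H(u)=\|u\|^2\psi(u)$ satisfies:

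1. $\|\nabla H\|\le1-\eta/4$ on the unit ball;
2. if $\mathrm{val}\le\epsilon^2$, then $\psi\le0$ on the unit ball;
3. if $\mathrm{val}=1$, then $H(u^*)\ge1-3\eta/4$ for some unit vector $u^*$.

*Proof.* Choose $N$ so that $\Lambda=\sum_{j=1}^N1/j\ge16/\eta$, and put $\epsilon=\eta/(48N)$.

**Step 1 (A seminorm).** Write $\mathbb E$ for uniform averages and define
$$\|u\|_*=\mathbb E_{i\in I}\max_{\ell\in\Sigma}\ \mathbb E_{j\sim i}\ m\,|u_{j,\rho_{ij}(\ell)}| .$$
Fix maximising labels $\ell_i$. Let $\mu_{jk}$ be the fraction of neighbours $i$ of $j$ with $\rho_{ij}(\ell_i)=k$. Biregularity and Cauchy–Schwarz give
$$\|u\|_*=\frac1m\sum_{j,k}\mu_{jk}|u_{jk}|\le\Bigl(\mathbb E_j\sum_k\mu_{jk}^2\Bigr)^{1/2}\|u\|\le\sqrt{\mathrm{val}}\;\|u\|.\tag{2}$$
For the last inequality, note that $\sum_k\mu_{jk}^2\le\max_k\mu_{jk}$, and give each $j$ its most popular label. The quantity in parentheses is the collision value used by Dinur and Steurer (2014).

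**Step 2 (Smoothing).** Fix a rational polynomial $P$ on the cube $[-1/\epsilon,1/\epsilon]^\Sigma$ such that
$$|P(v)-\max_\ell v_\ell|\le\epsilon,\qquad\|\nabla P(v)\|_1\le1 .$$
To obtain one, take a sharp log-sum-exp, multiply it by a constant slightly below $1$, and approximate it in $C^1$. The polynomial depends only on $\eta$.

Let $\theta(v)=\epsilon^{-1}\tanh(\epsilon v)$ and define the simple function
$$F(u)=\mathbb E_i\,P\Bigl(\bigl(\mathbb E_{j\sim i}\,\theta(mu_{j,\rho_{ij}(\ell)})\bigr)_{\ell\in\Sigma}\Bigr)-2\epsilon .$$
The map $\theta$ is 1-Lipschitz, and $P$ is 1-Lipschitz for the maximum norm. Hence $|F(u)-F(u')|\le\|u-u'\|_*$. Also $F(0)\in[-3\epsilon,-\epsilon]$. By (2),
$$\|\nabla F\|\le1,\qquad|F(u)|\le\|u\|+3\epsilon .\tag{3}$$

If $\mathrm{val}\le\epsilon^2$, then (2) also gives $F\le0$ on the unit ball. If $\mathrm{val}=1$, take a satisfying labelling and set $u^*_{jk}=\mathbf 1\{k=k_j\}/m$. Then $\|u^*\|=1$ and $F(u^*)\ge\theta(1)-3\epsilon\ge1-4\epsilon$.

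**Step 3 (A slow cutoff).** The polynomial
$$\chi(t)=\frac1\Lambda\sum_{j=1}^N\frac{1-(1-t)^j}{j}$$
increases from $\chi(0)=0$ to $\chi(1)=1$. On $[0,1]$ it satisfies $\chi'\le N$ and
$$t\chi'(t)=\frac{1-(1-t)^N}{\Lambda}\le\frac1\Lambda .$$
Since $\chi(t)/t$ is a polynomial, the function
$$\psi(u)=(1-\eta/2)\,\frac{\chi(\|u\|^2)}{\|u\|^2}\,F(u)$$
is simple. Claims 2 and 3 follow from Step 2. By (3), on the unit ball,
$$\bigl\|\nabla\bigl(\chi(\|u\|^2)F\bigr)\bigr\|\le1+2\|u\|\,\chi'(\|u\|^2)\,(\|u\|+3\epsilon)\le1+\frac2\Lambda+6\epsilon N\le1+\frac\eta4 .$$
Multiplying by $1-\eta/2$ gives claim 1. ∎

## 5 Realisation by a Spectrally Normalized Flow

We embed the instance in dimension $d=n^C$, where $C$ is a large constant divisible by $3$. Finitely many factors $n^{O(1)}$ occur below, and their exponents do not depend on $C$. We choose $C$ last, large enough for Lemma 8 and so that each such factor is at most $d^{1/100}$. All estimates are for large $n$.

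Let $a\in\mathbb R^n$ consist of $n$ odd coordinates other than $x_1$. Put
$$u=a/R,\qquad y=x_4,\qquad\tau=M/R,\qquad\sigma=\tau\psi(u).$$
The plan is to implement $a\mapsto e^{\sigma}a$ while fixing every other chart coordinate. By (1), this gives $h\approx\|a\|^2\sigma=MR\,H(u)$.

A coupling layer cannot rescale $a$ by a function of $a$. We therefore write $\sigma$ into $y$, use it, and erase it. Three-step schemes of this kind appear in universality proofs for coupling flows (Huang et al., 2020; Koehler et al., 2021). Here $y$ is not a padding coordinate. It ranges over $[-R,R]$ and must be restored, together with its derivatives.

### 5.1 Networks for simple functions

The next lemma uses the standard finite-difference representation of monomials (Leshno et al., 1993; Mhaskar, 1996).

**Lemma 8 (Networks).** Let $f$ be simple and let $\nu$ be fixed. If $C$ is large enough, one can compute in polynomial time a network with input $a$, width $n^{O(1)}$ and
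$$\|W_1\|,\|W_2\|\le1,\qquad\|W_3\|\le d^{1/4}$$
that is within $d^{-\nu}$ of $f$ in $C^2(\{\|u\|\le2\})$. The same holds for a polynomial of bounded degree and bounded coefficients in one variable $v/R'$, for any rational $R'\ge R$.

*Proof.* Let $g$ bound the degree. Choose a rational $\beta$ with $\tanh^{(j)}(\beta)\ne0$ for $1\le j\le g$, and an integer $Q\ge2g$. For each such $j$, solve the Vandermonde system
$$\sum_{i=0}^Qc_{ji}\,i^k=\frac{j!}{\tanh^{(j)}(\beta)}\,\mathbf 1\{k=j\},\qquad0\le k\le Q .$$
Taylor's theorem then gives, in $C^2$ on bounded intervals,
$$\delta^{-j}\sum_{i=0}^Qc_{ji}\tanh(\beta+i\delta t)=t^j+O(\delta^{Q+1-j}).\tag{4}$$

Let $\delta_1=1/\lfloor d^{1/(16g)}\rfloor$. The first hidden layer computes each feature $\tanh(\epsilon mu_\alpha)$ exactly. It represents each $u_\alpha$ through (4), with $j=1$ and $\delta=\delta_1$.

By polarisation, a monomial of degree $j$ is a fixed linear combination of $j$th powers of signed sums of its $j$ factors. These sums are bounded. The second hidden layer represents their powers through (4), with $\delta=\delta_1^2$.

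Bounding operator norms by Frobenius norms gives
$$\|W_1\|\le n^{O(1)}/R,\qquad\|W_2\|\le n^{O(1)}\delta_1,\qquad\|W_3\|\le n^{O(1)}\delta_1^{-2g}\le n^{O(1)}d^{1/8}.$$
The $C^2$ error is $n^{O(1)}\delta_1^Q$. Choose $Q$ large and then $C$ large, and round the constants $c_{ji}$ to $O(\log d)$ bits. The one-variable case is identical. ∎

### 5.2 The six layers

Write $O_2(\delta)$ for a function that is $O(\delta)$ on $\mathcal K$ together with its first two chart derivatives.

**Proposition 9 (Realisation).** For every simple $\psi$ one can compute in polynomial time a six-layer SN flow, of width at most $d$ and with parameters bounded by $d^{O(1)}$, such that
$$h=\tfrac12\|a\|^2\bigl(e^{2\sigma}-1\bigr)+O_2(d^{-2/5}).\tag{5}$$

*Proof.* **Step 1 (Recovering $\sigma$ after rescaling).** Define simple functions by
$$\psi_1=\psi,\qquad\psi_j=-\sum_{i=1}^{j-1}\frac{\psi^i}{i!}\,\mathcal D^i\psi_{j-i}\quad(2\le j\le10),$$
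and put
$$\tilde\sigma=\sum_{j=1}^{10}\tau^j\psi_j,\qquad u'=e^{\sigma(u)}u,\qquad E(u)=\tilde\sigma(u')-\sigma(u).$$
The Taylor series of $\psi_j(e^{\tau\psi}u)$ in $\tau$ is $\sum_i\tau^i\psi^i\,\mathcal D^i\psi_j/i!$. The recursion therefore cancels the coefficients of $\tau,\dots,\tau^{10}$ in $E$. By Taylor's theorem, $E$ and its $u$-derivatives up to order three are bounded by $n^{O(1)}\tau^{11}=O(d^{-5})$ on the unit ball.

Applying $\mathcal D$ to the definition of $E$ gives $(\mathcal D\tilde\sigma)(u')\,(1+\mathcal D\sigma)=\mathcal D\sigma+\mathcal DE$. Equivalently,
$$\bigl(1-(\mathcal D\tilde\sigma)(u')\bigr)(1+\mathcal D\sigma)=1-\mathcal DE.\tag{6}$$

**Step 2 (An ideal flow).** Let $\lambda=d^3$ and $r=\log(1+\mathcal D\sigma)$. Apply the shear $\Psi$ to $x_2$, and transform $(a,y)$ by
$$y_1=e^{r(u)}y+\lambda\sigma(u),\qquad a_1=e^{y_1/\lambda}a,\qquad y_2=y_1-\lambda\tilde\sigma(a_1/R).\tag{7}$$
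Set $\xi=e^ry/\lambda=O_2(d^{-5/2})$. Then $a_1/R=e^\xi u'$, so
$$a_1=e^\sigma a+O_2(d^{-2}).$$
Expanding $\tilde\sigma(e^\xi u')$ in $\xi$ gives
$$y_2=e^ry\bigl(1-(\mathcal D\tilde\sigma)(u')\bigr)-\lambda E-\lambda\xi^2\int_0^1(1-t)(\mathcal D^2\tilde\sigma)(e^{t\xi}u')\,dt .$$
By (6), the first term equals $y(1-\mathcal DE)$. Hence $y_2=y+O_2(d^{-2})$.

The log-determinant of this flow is $r+n(\sigma+\xi)=O_2(d^{-2/5})$. Substituting into (1) proves (5) for the ideal flow.

**Step 3 (Large shifts from small scales).** The shifts in (7) need not be 1-Lipschitz, so we produce them with scale networks. Write $e^{c\tanh(v/c)}=1+v+v^2\varphi(v)$ with $\varphi$ smooth. Then
$$(b+y)\exp\Bigl(c\tanh\frac{G}{cb}\Bigr)=b+y+G+\frac{yG+(1+y/b)\,G^2\varphi(G/b)}{b}.\tag{8}$$
Let $G$ be a network from Lemma 8 multiplied by a polynomial factor, and take $b$ to be a sufficiently large power of $d$. Then $G/(cb)$ is a normalized network. For polynomially bounded $y$, the last term of (8) and the log-scale are both $O(d^{-\nu})$ in $C^2$. Thus a coordinate stored with offset $b$ can be shifted by $G$ in one layer.

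**Step 4 (The actual flow).** Layers 2 and 6 are the identity. The others act as follows.

- *Layer 1* multiplies $y$ by $e^r$ and then adds $b$ to $y$ and to $x_2$. The required raw scale is $\operatorname{artanh}(c^{-1}\log(1+\mathcal D\sigma))$. Replace it by a Taylor polynomial in $\mathcal D\sigma$, of fixed degree large enough for accuracy $d^{-\nu}$. This polynomial is $\tau$ times a simple function. Lemma 8 realises it with $\|W_3\|\le\tau d^{1/4}\le1$.
- *Layer 3* uses (8) to add $\lambda\sigma$ to $y$ and $\kappa(1-x_1^2)$ to $x_2$. The two networks have disjoint inputs and outputs, so together they form a normalized network.
- *Layer 4* multiplies $a$ by $e^{y_1/\lambda}$, removing the offset in its first bias. Put $v=d^{1/3}y_1/\lambda$, so that $|v|\le1$. The required raw scale is $\operatorname{artanh}(d^{-1/3}v/c)$. A Taylor polynomial of sufficient fixed degree is $d^{-1/3}$ times a polynomial in $v$ with bounded coefficients. Applying Lemma 8 and copying the output $n$ times gives $\|W_3\|\le\sqrt n\,d^{-1/12}\le1$.
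- *Layer 5* uses (8) to add $-\lambda\tilde\sigma(a_1/R)$ to $y$. It then subtracts $b$ from $y$ and from $x_2$.

Apart from the offset, the ideal layers depend on neither $b$ nor $\nu$. On unit neighbourhoods of the sets on which they act, their derivatives up to order three are bounded by a fixed power of $d$. The same is true of their log-determinants and of $\Psi^{-1}$.

On these neighbourhoods, each actual layer and its log-determinant are within $d^{-\nu+O(1)}$ of the ideal ones in $C^2$. For a large constant $\nu$, the chain rule shows that the two log-ratios differ by $O_2(d^{-1})$. ∎

### 5.3 Proof of Theorem 4

We may assume that $\eta$ is rational. Apply Proposition 9 to the function of Lemma 7.

**Step 1 (Derivatives).** The main term of (5) equals $MR\,H(u)+M^2V(u)$, where $V$ and its first two $u$-derivatives are bounded by $n^{O(1)}$. Since $\nabla_a=R^{-1}\nabla_u$, on $\mathcal K$ we have
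$$\|\nabla h\|\le M(1-\eta/4)+o(1)\le M,\qquad\|\nabla^2h\|=O(d^{-2/5}).$$

**Step 2 (Mass).** By (5), $|h|\le d^{-1/3}(1+\|a\|^2)$ on $\mathcal K$. Under $\pi$ the vector $a$ is standard Gaussian. Therefore
$$\int_{\mathcal K}|q-\pi|\le\int_{\mathcal K}\bigl(e^{|h|}-1\bigr)\pi\le e^{d^{-1/3}}\bigl(1-2d^{-1/3}\bigr)^{-n/2}-1=o(1).$$
This proves the total variation claim and gives $q(\mathcal K)=(1+o(1))\pi(\mathcal K)$. In particular, the flow lies in $\mathcal F_M$.

**Step 3 (The two cases).** If $\mathrm{val}\le\epsilon^2$, then $\sigma\le0$ on $\mathcal K$. Hence $\max_{\mathcal K}h\le o(1)$, and Lemma 1 gives $\gamma\ge1-o(1)$.

If $\mathrm{val}=1$, take the point of $\mathcal K$ with $a=Ru^*$ and all other chart coordinates zero. Since $e^{2\sigma}-1\ge2\sigma$, at this point
$$h\ge MR\,H(u^*)-o(1)\ge(1-3\eta/4)MR-o(1).$$
Lemma 1 gives $\gamma\le e^{-(1-\eta)MR}$ for large $d$. ∎

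### 5.4 A single layer

The construction stores a large offset in two coordinates. This serves to reach the sharp constant, but hardness of order $MR$ does not depend on it.

**Proposition 10 (One layer).** Let $\kappa=0$ and fix $\eta\in(0,1/3)$. It is NP-hard to distinguish $\gamma\le e^{-(1/3-\eta)MR}$ from $\gamma\ge1-\eta$ for flows in $\mathcal F_M$ that have one non-identity layer and no shifts.

*Proof.* Take $F$ from Step 2 of Lemma 7, with $\epsilon$ small. Multiply $y$ by $e^\sigma$, where now $\sigma=\vartheta\tau F(u)$ and $\vartheta$ is rational. The scale network is built as in layer 1 above. Then
$$h=\tfrac12y^2(e^{2\sigma}-1)+O_2(d^{-2/5}).$$
With $w=y/R$, the leading term is $\vartheta MR\,w^2F(u)$. On $w^2+\|u\|^2\le1$, (3) gives
$$\|\nabla(w^2F)\|^2\le w^4+4w^2(1-w^2)+O(\epsilon)\le\tfrac43+O(\epsilon).$$
So some $\vartheta=\sqrt3/2-O(\epsilon)$ keeps $\|\nabla h\|\le M$. The mass estimate of Section 5.3 holds with $y$ in place of $a$.

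If $\mathrm{val}\le\epsilon^2$, then $h\le o(1)$ on $\mathcal K$. If $\mathrm{val}=1$, then $F(u^*/\sqrt3)\ge1/\sqrt3-4\epsilon$ by (3). Taking $u=u^*/\sqrt3$ and $w^2=2/3$ gives $h\ge(1/3-O(\epsilon))MR$. Lemma 1 completes the proof. ∎

## 6 Certification Beyond the Covering Barrier

A covering certificate with constant correction needs $(\Omega(MR))^d=d^{\Omega(d)}$ points. We show that reading the weights lowers this cost, and that finite-precision evaluations alone cannot.

### 6.1 Covering the neurons

**Assumption 11 (Activations).** A number $\Gamma\ge2$ is given such that, for every $x\in\mathcal K$, the input $x^{(l)}$ of each coupling layer satisfies $\prod_{j=1}^d(2+|x^{(l)}_j|)\le\Gamma^d$.

For the Gaussian target, this holds with $\Gamma=O(1)$ whenever the depth is fixed and every shift network has $\|t(0)\|=O(\sqrt d)$. Indeed, $\|x^{(l)}\|=O(\sqrt d)$ by induction, and the AM–GM inequality applies. It also holds with $\Gamma=O(1)$ for the flows of Theorem 4, whose two large coordinates are bounded by $d^{O(1)}$.

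The next result allows any polynomial potential $U$. In that generality, (1) is the log-ratio up to an additive constant.

**Theorem 12 (Certification from the weights).** Fix the number of layers and the degree of a rational polynomial $U$. Let $\mathcal K=\{U\le u_0\}$ be nonempty, with $u_0$ rational. Let $S\ge\max(d,4)$ be a given bound on the input length, on the absolute values of all input numbers, and on $\|x\|_\infty$ over $\mathcal K$. For an SN flow satisfying Assumption 11, the maximum and minimum of (1) over $\mathcal K$ can be computed to within $\varepsilon\in(0,1)$ in deterministic time
$$\bigl(\Gamma\log(S/\varepsilon)\bigr)^{O(d)}S^{O(1)}.$$

On $\mathcal F_M$, an estimate $\hat h$ of the maximum gives the certificate $\frac12e^{-\hat h-\varepsilon}$. By Lemma 1, its loss is at most $8e^{2\varepsilon}$.

*Proof.* Let $z(x)$ list the arguments of all tanh gates, including the clips. There are at most $S$ of them. They form five groups per coupling layer: four hidden layers and the clip.

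**Step 1 (A short list of centres).** We construct $(\Gamma\log S)^{O(d)}$ rational vectors $\zeta$ such that every $x\in\mathcal K$ has $\|z(x)-\zeta\|_\infty\le1/8$ for one of them. The count uses the familiar sparse-rounding estimate for covering a Euclidean ball in the maximum norm.

Let $\varrho=1/\lceil\sqrt{\log_2S}\rceil$. Round the input $x^{(l)}$ of each layer to the nearest point $\bar x\in\varrho\mathbb Z^d$. Then $\prod_j(2+|\bar x_j|)\le(2\Gamma)^d$. The number of grid points with this property is at most
$$(2\Gamma)^{2d}\sum_{\bar x\in\varrho\mathbb Z^d}\prod_j(2+|\bar x_j|)^{-2}\le(8\Gamma^2/\varrho)^d,$$
and they can be enumerated coordinate by coordinate.

Spectral normalization makes each group a 1-Lipschitz function of the input of its layer. Rounding therefore changes the group by a vector $\Delta$ with $\|\Delta\|\le\varrho\sqrt d/2$. Let $k$ be $16\Delta$ with its entries truncated toward zero. Since $k$ is an integer vector,
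$$\|k\|_1\le\|k\|_2^2\le64d/\log_2S .$$
There are at most $(2S+1)^{64d/\log_2S}=2^{O(d)}$ such vectors.

For each $\bar x$, compute the group at $\bar x$ to within $1/16$ as a multiple of $1/16$, and add each possible $k/16$. Taking all combinations over layers and groups gives the list.

**Step 2 (Polynomial surrogates).** Fix $\zeta$ and an integer $p$. Replace the $i$th tanh gate by its Taylor polynomial of degree $p$ at $\zeta_i$, with coefficients rounded to $2p$ bits. Replace each exponential by its Taylor polynomial of degree $p$ at $0$. This gives rational polynomials $\tilde z_i(x)$ and $\tilde h(x)$ of degree $p^{O(1)}$.

We have $|\tanh|\le2$ on the strip $|\mathrm{Im}\,z|\le1$. By Cauchy's estimate, for large $p$ a replaced tanh gate errs by at most $2^{-p}$ when its argument is within $1/4$ of $\zeta_i$. The same error bound holds for the exponentials on $[-1,1]$.

The flow has bounded depth, and on $\mathcal K$ all its internal values are bounded by $S^{O(1)}$. Gate errors of $2^{-p}$ therefore change every later value by at most $S^{C_1}2^{-p}$, for a constant $C_1$, provided this quantity is at most $1$. Choose $p=O(\log(S/\varepsilon))$ so that
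$$S^{C_1}2^{-p}\le\min(\varepsilon/2,\,1/16),\qquad S\,(3/4)^{2p}\le1 .$$

**Step 3 (Cells).** Define
$$\mathcal C_\zeta=\Bigl\{x\in\mathcal K:\ \sum_i\bigl(4(\tilde z_i(x)-\zeta_i)\bigr)^{2p}\le1\Bigr\}.$$
On $\mathcal C_\zeta$ every replaced gate is used within its accurate range. Hence $|\tilde h-h|\le\varepsilon/2$ there.

Conversely, suppose that $x\in\mathcal K$ and $\|z(x)-\zeta\|_\infty\le1/8$. Induction through the gates gives $|\tilde z_i(x)-\zeta_i|\le3/16$ for all $i$, so $x\in\mathcal C_\zeta$. The cells therefore cover $\mathcal K$.

**Step 4 (Optimisation).** Consider a bounded number of polynomial inequalities in $d$ real variables, of degree at most $p'$ and with coefficients of at most $p''$ bits. Their solvability is decidable in time $(p'+1)^{O(d)}(p'')^{O(1)}$ (Renegar, 1992).

The question whether $\tilde h\ge t$ somewhere on $\mathcal C_\zeta$ involves three inequalities. Their polynomials have degree $p^{O(1)}$ and coefficients of $(Sp)^{O(1)}$ bits, and they can be expanded in time $p^{O(d)}S^{O(1)}$. Bisection on $t$ over all cells gives the maximum within the stated time. The minimum is found in the same way. ∎

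### 6.2 Evaluations cannot do the same

An *evaluation certifier* does not see the weights. It adaptively queries $h,\nabla h,\nabla^2h$ at points of $\mathcal K$, and each answer may carry an error of norm at most $\exp(-d^{1/8})$. The proof below follows the hidden-bump argument of Hu (2026b, Proposition 2), with a bump generated by a normalized analytic flow.

**Theorem 13 (Evaluation lower bound).** Let $\kappa=0$, fix $M$, and let $d$ be large. Suppose that an evaluation certifier makes at most $d^{d/100}$ queries. On the identity flow, for which $\gamma=1$, and with exact answers, it returns $\gamma^*\le\exp(-d^{1/8}/3)$ with probability at least $0.9$. This holds even if the certifier need only be valid for flows with $S=d^{O(1)}$ and $\Gamma=O(1)$.

*Proof.* Let $a$ now consist of $n=\lfloor d/2\rfloor-1$ odd coordinates. Define
$$\phi(v)=2\tanh1-\tanh(1+v)-\tanh(1-v)=2\tanh1-\frac{2\sinh2}{\cosh2+\cosh2v}.$$
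Then $\phi(0)=0$ and $\phi(v)\ge c_0\min(v^2,1)$ for a constant $c_0>0$.

For $a^*\in\{1/d,2/d,\dots,1\}^n$, use the single layer $y\mapsto y+t(a)$, where
$$t=d^{-3/8}(1-\tanh g),\qquad g(a)=d^{-3/4}\sum_i\phi\bigl((a_i-a_i^*)/2\bigr).$$
This is a normalized network, and rounding its constants to $O(\log d)$ bits does not affect the estimates below.

We have $h=yt+t^2/2$ and $\|\nabla g\|\le d^{-1/4}$. Hence $\|\nabla h\|=O(d^{-1/8})$ on $\mathcal K$. Also $|h|=O(d^{-3/8})(1+|y|)$, so $q(\mathcal K)=\pi(\mathcal K)+o(1)$. The flow thus lies in $\mathcal F_M$. Evaluating $h$ at $a=a^*$ and $y=\sqrt d/2$, with the other coordinates zero, shows that $\gamma\le\exp(-d^{1/8}/3)$.

Wherever $g>d^{1/8}$, the function $h$ and its first two derivatives are at most $d^{O(1)}\exp(-2d^{1/8})$. We let the oracle answer zero at all such points.

If instead $g(a)\le d^{1/8}$, then at least $n/2$ indices satisfy $|a_i-a_i^*|=O(d^{-1/16})$. For fixed $a$ and uniformly random $a^*$, this has probability at most
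$$2^n\bigl(O(d^{-1/16})\bigr)^{n/2}=d^{-(1/64-o(1))d}.$$

Take a union bound over the queries made when all answers are zero. It shows that, for some $a^*$, the run on this flow coincides with the run on the identity with probability $1-o(1)$. On this flow the certifier returns at most $\exp(-d^{1/8}/3)$ with probability at least $0.95$. The claim follows. ∎

## 7 Discussion

**Summary of contributions.** On the banana family, a covering certificate of polynomial size pays an exponent of at least $(2-o(1))MR$. Unless P = NP, the best worst-case exponent achievable in polynomial time is $(1+o(1))MR$, and one evaluation achieves it. This limit applies to bound propagation, to semidefinite relaxations of polynomial size, and to any other efficient use of the weights. With a superpolynomial budget and controlled activations, the weights provably beat covering.

**Limitations.** The lower bounds are asymptotic and concern constructed weights, with a width that grows with $d$. They do not show that trained flows, or flows of fixed width, are hard to certify. The sharp constant uses polynomially large biases on two coordinates. Without them we prove only the constant $1/3$.

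All results concern the gap on the prescribed credible set. They do not constrain certificates that discard a data-dependent exceptional set, such as the quantile-core certificate of Hu (2026b). Theorem 12 is a complexity bound with a large constant in the exponent, and we do not propose it as a practical algorithm.

**Future directions.** Two questions remain: *(i)* whether the sharp constant holds for six-layer flows whose activations all have norm $O(\sqrt d)$; and *(ii)* whether the time $(\log d)^{O(d)}$ can be reduced to $2^{O(d)}$.

## References

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3):501–555, 1998.

N. Bhatnagar, A. Bogdanov, and E. Mossel. The computational complexity of estimating MCMC convergence time. *RANDOM*, 2011.

I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

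U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4):634–652, 1998.

V. Froese, M. Grillo, C. Hertrich, and M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. *ICLR*, 2026. arXiv:2509.22849.

J. Hu. Non-vacuous certification of transport MCMC via oscillation-controlled normalizing flows. arXiv:2606.01078, 2026a.

J. Hu. Self-certifying transport MCMC via dual spectral-gap certificates. arXiv:2605.30722, 2026b.

C.-W. Huang, L. Dinh, and A. Courville. Augmented normalizing flows: Bridging the gap between generative flows and latent variable models. arXiv:2002.07101, 2020.

M. Jordan and A. G. Dimakis. Exactly computing the local Lipschitz constant of ReLU networks. *NeurIPS*, 2020.

F. Koehler, V. Mehta, and A. Risteski. Representational aspects of depth and conditioning in normalizing flows. *ICML*, 2021.

A. Kurennoy, R. Yarullin, and F. Reid. Metropolis–Hastings dominates importance resampling for policy composition. arXiv:2610.03480, 2026.

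M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6):861–867, 1993.

J. S. Liu. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing*, 6(2):113–119, 1996.

D. Matsui Smola. MCMC can see can't see. arXiv:2610.20020, 2026.

K. L. Mengersen and R. L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. *Annals of Statistics*, 24(1):101–121, 1996.

H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8(1):164–177, 1996.

R. Raz. A parallel repetition theorem. *SIAM J. Computing*, 27(3):763–803, 1998.

J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Computation*, 13(3):255–299, 1992.

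A. Virmaux and K. Scaman. Lipschitz regularity of deep neural networks: Analysis and efficient estimation. *NeurIPS*, 2018.
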